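\documentclass[a4paper]{article}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\PR}{P_{\mathcal{R}}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\va}{\mathbf{a}}\newcommand{\vb}{\mathbf{b}}\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}\newcommand{\vf}{\mathbf{f}}\newcommand{\vh}{\mathbf{h}}
\newcommand{\vp}{\mathbf{p}}\newcommand{\vq}{\mathbf{q}}\newcommand{\vr}{\mathbf{r}}
\newcommand{\vu}{\mathbf{u}}\newcommand{\vv}{\mathbf{v}}\newcommand{\vw}{\mathbf{w}}
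\newcommand{\vx}{\mathbf{x}}\newcommand{\vy}{\mathbf{y}}\newcommand{\vz}{\mathbf{z}}
\newcommand{\vo}{\mathbf{0}}\newcommand{\vl}{\boldsymbol{\ell}}

\begin{document}

\title{On sharp global error bounds for the two-step modified Newton method for
nonsymmetric algebraic Riccati equations from transport theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the speed of the two-step modified Newton (King--Werner) method for the vector form
$\vf(\vx)=\vo$ of the transport Riccati equation, with parameters $\alpha\in[0,1)$ and $c\in(0,1]$
and a simple or composite Gauss--Legendre rule with $n$ nodes.
Liang and Ling proved monotone convergence to the minimal positive solution $\vx^*$ when
$\vo\le\vx_0<\vx^*$ and $\vf(\vx_0)<\vo$. Under the same assumption we enclose the error,
componentwise and at every step, between two runs of the method on a scalar quadratic equation.
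For the zero initial guess, the number of iterations needed to reach an error $\varepsilon$ in the
maximum norm is shown to equal an explicit function of $\varepsilon$ and $c(1-\alpha^2)$, up to an
additive constant independent of $n$, $\alpha$, $c$ and $\varepsilon$.
For each nonsingular problem the Q-order is exactly $1+\sqrt2$. For the singular problem the
convergence is linear, with exact factor $\rho=0.43015\ldots$, where $\rho^2=(1-\rho)^3$.

\textbf{Keywords:} Nonsymmetric algebraic Riccati equation, two-step modified Newton method,
King--Werner method, two-sided error bounds, iteration count, singular problems
\end{abstract}

\section{Introduction}

The subject of this paper is the nonsymmetric algebraic Riccati equation (NARE)
\begin{equation}\label{eq:NARE}
XCX-XD-AX+B=0
\end{equation}
of neutron transport theory. Its $n\times n$ coefficients are
\[
A=\diag(\delta_i)-\ve\vq^\top,\quad B=\ve\ve^\top,\quad C=\vq\vq^\top,\quad D=\diag(\gamma_i)-\vq\ve^\top,
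\]
where $\ve$ is the vector of ones and
\[
\delta_i=\frac1{\beta_+\omega_i},\quad \gamma_i=\frac1{\beta_-\omega_i},\quad
q_i=\frac{c_i}{2\omega_i},\quad \beta_\pm=c(1\pm\alpha),\quad c\in(0,1],\quad \alpha\in[0,1).
\]
Throughout, $1>\omega_1>\dots>\omega_n>0$ and $c_1,\dots,c_n>0$ are the nodes and weights of a simple or
composite Gauss--Legendre rule on $[0,1]$. The equation has a minimal positive solution
\cite{Juang1995,JuangL1998}. By a result of Lu \cite{Lu2005a}, its entries are
$u_i^*v_j^*/(\delta_i+\gamma_j)$, where $\vx^*=(\vu^*,\vv^*)\in\R^{2n}$ is the minimal positive solution of
\begin{equation}\label{eq:f}
\vf(\vu,\vv):=\begin{bmatrix}\vu-\vu\circ(P\vv)-\ve\\ \vv-\vv\circ(\widetilde P\vu)-\ve\end{bmatrix}=\vo,
\qquad p_{ij}=\frac{q_j}{\delta_i+\gamma_j},\quad \widetilde p_{ij}=\frac{q_j}{\gamma_i+\delta_j}.
\end{equation}
Here $\circ$ is the entrywise product. The Jacobian $\vf'(\vx^*)$ is singular only for $(\alpha,c)=(0,1)$.

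The available solvers include fixed-point iterations \cite{Lu2005a,BaiGL2008}, Newton-type iterations
\cite{GuoL2000,Lu2005b,BiniIP2008,HuangKH2010}, doubling algorithms \cite{GuoIM2007}, and formulas based on
a secular equation \cite{MehrmannX2008}. We consider the two-step modified Newton method
\begin{equation}\label{eq:method}
\left\{\begin{aligned}
\vy_k&=\vx_k-\vf'(\vz_{k-1})^{-1}\vf(\vx_k),\\
\vx_{k+1}&=\vx_k-\vf'(\vz_k)^{-1}\vf(\vx_k),
\end{aligned}\right.\qquad \vz_{-1}=\vx_0,\quad \vz_k=\frac{\vx_k+\vy_k}2,\quad k\ge0,
\end{equation}
which factorizes one new Jacobian per iteration. The scheme and its local order $1+\sqrt2$ at a regular root go
back to King \cite{King1972} and Werner \cite{Werner1979}. It was proposed again by McDougall and Wotherspoon
\cite{McDougallW2014}, and Potra \cite{Potra2017} gave a local and semilocal theory. Huang, Kong and Hu
\cite{HuangKH2010} applied the King--Werner method to \eqref{eq:f} and analyzed its convergence and error.

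Our starting point is the work of Liang and Ling \cite{LiangL2025}. Call $\vx_0$ \emph{admissible} if
\[
\vo\le\vx_0<\vx^*\quad\text{and}\quad\vf(\vx_0)<\vo;
\]
the zero vector is an example. Their main result \cite[Theorem 4.1]{LiangL2025} states that \eqref{eq:method}
converges monotonically from every admissible guess. It gives no rate. They add a quadratic error bound for
$\vx_0=\vo$ and $c(1+\alpha)\le1/3$, a range that excludes all nearly singular problems. In the singular case
they obtain a contraction factor larger than $1/2$ when $\vx_0$ lies in a small cone with vertex $\vx^*$,
and a quadratic estimate on a certain index set, provided that this set is infinite.

We strengthen the monotone convergence theorem to a two-sided quantitative statement for all parameters. Put
\begin{equation}\label{eq:constants}
\kappa=c(1-\alpha^2),\qquad \sigma=\frac{\sqrt{1-\kappa}}{\kappa},\qquad \nu=1+\sqrt2,
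\end{equation}
so that $\sigma=0$ exactly in the singular case. Let $\rho=0.43015\ldots$ be the root of $\rho^2=(1-\rho)^3$
in $(0,1)$. For $\varepsilon>0$ and $G\ge0$ define
\begin{equation}\label{eq:F}
F(\varepsilon,G)=\log^+_{1/\rho}\frac1{\varepsilon+G}+\log^+_{\nu}\frac{\ln(2+G/\varepsilon)}{\ln(2+G)},
\qquad \log^+=\max\{\log,0\}.
\end{equation}
The following results hold in exact arithmetic.
\begin{itemize}
\item For every admissible guess, $\vx^*-\vx_k$ lies componentwise between two multiples of a fixed positive
vector. The multiples are iterates of \eqref{eq:method} for a scalar quadratic equation, and both bounds can be
attained. If $\sigma>0$, the Q-order is exactly $\nu$ (Theorem~\ref{th:enclosure}).
\item For every admissible guess and all $n$, $\alpha$, $c$, we have $\|\vx^*-\vx_k\|_\infty\le56\rho^{k-2}$ for
$k\ge2$. From $\vx_0=\vo$, the error $\varepsilon$ is first reached after $F(\varepsilon,\sigma)+\Oh(1)$
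iterations, where the $\Oh(1)$ term is bounded by an absolute constant (Theorem~\ref{th:uniform}).
\item If $\sigma=0$ and $\vx_0$ is admissible, then $\rho^{-k}(\vx^*-\vx_k)$ tends to a positive null vector of
$\vf'(\vx^*)$. For fixed $n$, the component of the error in the range of $\vf'(\vx^*)$ is at most
$\rho^{k^2/2-\Oh(k)}$ (Theorem~\ref{th:singular}).
\end{itemize}

We claim no priority for the numbers $\nu$ and $\rho$ as local rates, since both can be read off a scalar
equation. The contribution is the global enclosure and the iteration count that is sharp uniformly in the
dimension and the parameters. We know of no earlier result of either kind for this method.

Two ingredients come from earlier work. Measuring the error against a positive vector $\vd$ with
$\vf'(\vx^*)\vd\ge\vo$ is the cone vector technique of Esparza, Kiefer and Luttenberger \cite{EsparzaKL2010}.
They used it to show that Newton's method eventually gains at least one bit per step on strongly connected
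positive polynomial systems. The factorization in Section~\ref{sec:prelim} is a discrete form of the classical
factorization of the dispersion function by $H$-functions \cite{Chandrasekhar1960}; its secular equation is
studied in \cite{JuangL1998,MehrmannX2008}. Our results concern the unmodified system \eqref{eq:f}. A shift of
the equation is known to restore quadratic convergence of Newton's method in the singular case \cite{BiniIP2008}.

Section~\ref{sec:prelim} collects estimates for $\vx^*$ and its Jacobian. Section~\ref{sec:method} derives the
error equations and analyzes the scalar iteration. The theorems are proved in Section~\ref{sec:analysis} and
compared with reported iteration counts in Section~\ref{sec:numerics}. Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:prelim}

Inequalities between vectors or matrices are entrywise, and $\|\cdot\|$ is the maximum norm. We write
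$\xi\asymp\eta$ if $\xi/\eta$ lies between two positive constants. The quadrature rule enters only through
\begin{equation}\label{eq:quad}
\sum_i c_i=1,\qquad \sum_i c_i\omega_i=\frac12,\qquad \sum_{i,j}\frac{c_ic_j}{\omega_i+\omega_j}\le2\ln2 .
\end{equation}
For the last inequality, recall that a simple or composite Gauss--Legendre rule underestimates the integral of a
function with positive even derivatives. Applying this in each variable bounds the sum by
$\int_0^1\!\int_0^1(s+t)^{-1}\,ds\,dt=2\ln2$.

As in the theory of quadratic vector equations \cite{Poloni2013}, write $\vf(\vx)=\vx-\ve-\B(\vx,\vx)$, where
\[
\B(\vx,\vx')=\frac12\begin{bmatrix}\vu\circ(P\vv')+\vu'\circ(P\vv)\\
\vv\circ(\widetilde P\vu')+\vv'\circ(\widetilde P\vu)\end{bmatrix}.
\]
This symmetric bilinear map takes nonnegative pairs to nonnegative vectors and positive pairs to positive
vectors. With $J=\vf'(\vx^*)=I-2\B(\vx^*,\cdot)$ we have
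\begin{equation}\label{eq:taylor}
\vf(\vx^*-\vh)=-J\vh-\B(\vh,\vh),\qquad \vf'(\vx^*-\vh)=J+2\B(\vh,\cdot).
\end{equation}

Introduce the rational functions
\[
\Phi_{\vu}(\zeta)=1-\sum_i\frac{q_iu_i}{\delta_i+\zeta},\qquad
\Psi_{\vv}(\zeta)=1-\sum_j\frac{q_jv_j}{\gamma_j-\zeta},\qquad \Lambda=\Phi_{\ve}+\Psi_{\ve}-1 .
\]
For $\zeta\in\mathcal I:=(-\delta_1,\gamma_1)$, let $\vl_\zeta\in\R^{2n}$ have the entries
$q_i/(\delta_i+\zeta)$ followed by $q_j/(\gamma_j-\zeta)$. Expanding the product $\Phi_{\vu}\Psi_{\vv}$ in
partial fractions gives
\begin{equation}\label{eq:factor}
\Phi_{\vu}(\zeta)\Psi_{\vv}(\zeta)=\Lambda(\zeta)-\vl_\zeta^\top\vf(\vu,\vv).
\end{equation}
Set $\Phi=\Phi_{\vu^*}$ and $\Psi=\Psi_{\vv^*}$. Then $\Phi\Psi=\Lambda$, and \eqref{eq:f} reads
\begin{equation}\label{eq:values}
\Psi(-\delta_i)=1/u_i^*,\qquad \Phi(\gamma_j)=1/v_j^* .
\end{equation}
The function $\Phi$ increases strictly on $(-\delta_1,\infty)$, starting from $-\infty$, and $\Phi(\gamma_1)>0$.
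So it has exactly one zero $-\lambda$ in $\mathcal I$. Likewise, $\Psi$ decreases strictly on
$(-\infty,\gamma_1)$ and has exactly one zero $\mu$ in $\mathcal I$. For $\lambda'<\delta_1$ and
$\mu'<\gamma_1$, define the positive vector $\vw(\lambda',\mu')=(\vw^u,\vw^v)$ by
\[
w^u_i=\frac{u_i^*}{\delta_i-\lambda'},\qquad w^v_j=\frac{v_j^*}{\gamma_j-\mu'},
\]
and put
\begin{equation}\label{eq:dg}
\vd=\vw(\lambda,\mu),\qquad g=\lambda+\mu .
\end{equation}

\begin{lemma}\label{lem:structure}
\begin{enumerate}
\item If $\lambda'\le\lambda$, $\mu'\le\mu$ and $\vw=\vw(\lambda',\mu')$, then
$J\vw\ge(\lambda'+\mu')\B(\vw,\vw)$. Moreover, $J\vd=g\B(\vd,\vd)$.
\item We have $g\ge0$ and $\{\zeta\in\mathcal I:\Lambda(\zeta)\ge0\}=[-\lambda,\mu]$.
\item If $\vo\le\vx<\vx^*$, then $\vf'(\vx)$ is a nonsingular $M$-matrix and
$\vf'(\vx)^{-1}=\sum_{j\ge0}(2\B(\vx,\cdot))^j\ge I$.
\end{enumerate}
\end{lemma}

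\begin{proof}
Partial fractions and \eqref{eq:values} give $(\delta_i+\mu')(P\vw^v)_i=1/u_i^*-\Psi(\mu')$. Since
$1-(P\vv^*)_i=1/u_i^*$ and $u_i^*=(\delta_i-\lambda')w_i^u$, the $i$th entry of
$J\vw-(\lambda'+\mu')\B(\vw,\vw)$, for $i\le n$, is
\[
w_i^u\big[1/u_i^*-(\delta_i+\mu')(P\vw^v)_i\big]=\Psi(\mu')\,w_i^u .
\]
In the same way, its entry $n+j$ is $\Phi(-\lambda')\,w_j^v$. This proves (i).

By (i) and \eqref{eq:taylor},
\begin{equation}\label{eq:line}
\vf(\vx^*-t\vd)=-(t^2+gt)\,\B(\vd,\vd).
\end{equation}
Thus $\vx^*+g\vd$ solves \eqref{eq:f}. Its entries $u_i^*(\delta_i+\mu)/(\delta_i-\lambda)$ and
$v_j^*(\gamma_j+\lambda)/(\gamma_j-\mu)$ are positive, so the minimality of $\vx^*$ forces $g\ge0$.
The rest of (ii) follows from the signs of $\Phi$ and $\Psi$.

Finally, $\vf'(\vx)\vd=g\B(\vd,\vd)+2\B(\vx^*-\vx,\vd)>\vo$ in (iii). Hence the nonnegative matrix
$2\B(\vx,\cdot)$ has spectral radius less than one.
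\end{proof}

The next lemma removes the dependence on $n$. Let $\lambda_0=\sigma-\alpha/\kappa$ and
$\mu_0=\sigma+\alpha/\kappa$. Since $\alpha\le\sqrt{1-\kappa}<1$ and $1/\beta_\pm=(1\mp\alpha)/\kappa$, we have
\begin{equation}\label{eq:l0}
0\le\lambda_0<1/\beta_+<\delta_1,\qquad 2\alpha/\kappa\le\mu_0<1/\beta_-<\gamma_1 .
\end{equation}

\begin{lemma}\label{lem:bounds}
We have $\lambda_0\le\lambda\le2\lambda_0$ and $\mu_0\le\mu\le2\mu_0$, and hence $2\sigma\le g\le4\sigma$.
Moreover, $\ve\le\vx^*\le\frac4{1+\alpha}\ve$.
\end{lemma}

\begin{proof}
Put $E(\zeta)=(1+\beta_+\zeta)(1-\beta_-\zeta)-1$. Then
$1-c+E(\zeta)=c\kappa(\zeta+\lambda_0)(\mu_0-\zeta)$. Also
\[
\Lambda(\zeta)=1-\frac{\beta_+}2\sum_i\frac{c_i}{1+\beta_+\zeta\omega_i}
-\frac{\beta_-}2\sum_i\frac{c_i}{1-\beta_-\zeta\omega_i}.
\]
For $t>-1$ and $\omega\in[0,1]$, convexity gives $(1+t\omega)^{-1}\le1-\omega t/(1+t)$. With \eqref{eq:quad},
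this yields
\[
\Lambda(\zeta)\ge1-c+\frac{cE(\zeta)}{2(1+E(\zeta))},\qquad -1/\beta_+<\zeta<1/\beta_- .
\]
At $\zeta=-\lambda_0$ and $\zeta=\mu_0$ the right side equals $(1-c)/2\ge0$. So both points lie in
$[-\lambda,\mu]$. In the other direction, Jensen's inequality gives
\[
\Lambda(\zeta)\le1-\frac{\beta_+/2}{1+\beta_+\zeta/2}-\frac{\beta_-/2}{1-\beta_-\zeta/2}
=\frac{1-c+E(\zeta/2)}{1+E(\zeta/2)},\qquad \zeta\in\mathcal I,
\]
and the denominators are positive because $\omega_1\ge1/2$. As $\Lambda$ vanishes at $-\lambda$ and $\mu$,
the points $-\lambda/2$ and $\mu/2$ lie in $[-\lambda_0,\mu_0]$.

The bound $\vx^*\ge\ve$ is clear from \eqref{eq:f}. The numbers $\pi_j=q_jv_j^*/(\gamma_j-\mu)$ sum to one
because $\Psi(\mu)=0$. By \eqref{eq:values}, $v_j^*$ increases with $\omega_j$. Since $\mu\ge0$, so does
$\pi_j/c_j=\beta_-v_j^*/(2-2\beta_-\mu\omega_j)$. Chebyshev's sum inequality therefore gives
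$\sum_j\pi_j\omega_j\ge1/2$. Using $(\gamma_j+\delta_i)^{-1}\ge\omega_j/(\delta_i+1/\beta_-)$, then
$\mu\ge2\alpha/\kappa$ and $\kappa\delta_i\ge1-\alpha$, we obtain
\[
\frac1{u_i^*}=\Psi(-\delta_i)-\Psi(\mu)=\sum_j\pi_j\frac{\delta_i+\mu}{\gamma_j+\delta_i}
\ge\frac{\kappa\delta_i+2\alpha}{2(\kappa\delta_i+1+\alpha)}\ge\frac{1+\alpha}4 .
\]
The same argument for $\Phi$, with $\lambda\ge0$ and $\kappa\gamma_j\ge1+\alpha$, gives
\[
\frac1{v_j^*}\ge\frac{\kappa\gamma_j}{2(\kappa\gamma_j+1-\alpha)}\ge\frac{1+\alpha}4 .\qedhere
\]
\end{proof}

\section{Two-step modified Newton method}\label{sec:method}

Write $\va_k=\vx^*-\vx_k$, $\vb_k=\vx^*-\vy_k$ and $J_k=\vf'(\vz_k)$, and set $\va_{-1}=\vb_{-1}=\va_0$.
Then $J_k=J+\B(\va_k+\vb_k,\cdot)$ for $k\ge-1$. Substituting \eqref{eq:taylor} into \eqref{eq:method} gives
\begin{align}
J_k\va_{k+1}&=\B(\va_k,\vb_k), &&k\ge0,\label{eq:E1}\\
J_k\vb_{k+1}&=\B(\va_k+\vb_k-\va_{k+1},\va_{k+1}), &&k\ge-1,\label{eq:E2}\\
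-\vf(\vx_{k+1})&=\B(\vx_{k+1}-\vx_k,\vx_{k+1}-\vy_k), &&k\ge0,\label{eq:E3}\\
J_k(\vx_{k+1}-\vy_k)&=-\vf(\vy_k)=2\B(\vz_k-\vz_{k-1},\vy_k-\vx_k), &&k\ge0.\label{eq:E4}
\end{align}
For \eqref{eq:E4}, use $J_k(\vy_k-\vx_k)=\vf(\vy_k)-\vf(\vx_k)$ and $J_{k-1}(\vy_k-\vx_k)=-\vf(\vx_k)$.
These identities give a short proof of the ordering found in \cite[Theorem 4.1]{LiangL2025}.

\begin{lemma}\label{lem:monotone}
For an admissible $\vx_0$ the iteration is well defined, and for all $k\ge0$
\[
\vf(\vx_k)<\vo,\qquad \vo\le\vx_k<\vz_k<\vy_k<\vx_{k+1}<\vx^*,\qquad J_{k-1}^{-1}\ge I .
\]
\end{lemma}

\begin{proof}
Suppose that $\vo\le\vz_{k-1}\le\vx_k<\vx^*$ and $\vf(\vx_k)<\vo$, as is the case for $k=0$.
Lemma~\ref{lem:structure}(iii) gives $J_{k-1}^{-1}\ge I$, so $\vy_k>\vx_k$. Since
$\va_{k-1}+\vb_{k-1}\ge2\va_k$, \eqref{eq:E2} gives $\vb_k>\vo$. Hence $\vx_k<\vz_k<\vy_k<\vx^*$ and
$J_k^{-1}\ge I$. Now \eqref{eq:E4}, \eqref{eq:E1} and \eqref{eq:E3} yield in turn $\vx_{k+1}>\vy_k$,
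$\va_{k+1}>\vo$ and $\vf(\vx_{k+1})<\vo$.
\end{proof}

In view of \eqref{eq:line}, we next apply the method to $t^2+Gt=0$, where $G\ge0$. A \emph{run with gap $G$} is a
sequence of positive pairs $(t_k,s_k)_{k\ge j}$ such that
\begin{equation}\label{eq:run}
t_{k+1}=\frac{t_ks_k}{t_k+s_k+G},\qquad s_{k+1}=\frac{t_{k+1}(t_k+s_k-t_{k+1})}{t_k+s_k+G}.
\end{equation}
In any run, $s_{k+1}<t_{k+1}<\min\{t_k,s_k\}$. A run is \emph{standard} if $j=0$ and $s_0=t_0^2/(2t_0+G)$;
this is the Newton step with which \eqref{eq:method} begins. Let $\tau_k(G)$ denote $t_k$ in the standard run
with $t_0=1$. For example,
\[
\tau_0(0)=1,\qquad \tau_1(0)=\tfrac13,\qquad \tau_2(0)=\tfrac7{48}.
\]
The recursion is homogeneous in $(t_k,s_k,G)$. So a general standard run has $t_k=t_0\tau_k(G/t_0)$.

\begin{lemma}\label{lem:scalar}
\begin{enumerate}
\item The function $\tau_k(G)$ is nonincreasing in $G$, and $\frac12(\rho^k-G)\le\tau_k(G)\le\rho^k$.
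\item In every run with gap $0$, the sequence $\rho^{-k}t_k$ has a finite positive limit.
\item Let $N(\varepsilon,G)=\min\{k:\tau_k(G)\le\varepsilon\}$. Then $|N(\varepsilon,G)-F(\varepsilon,G)|$ is
bounded by an absolute constant for $\varepsilon>0$ and $G\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The expression $t(R-t)/(R+G)$ is nondecreasing in $R$, nonincreasing in $G$, and nondecreasing in $t$ for
$t\le R/2$. It follows that the pair $(t_{k+1},s_{k+1})$ in \eqref{eq:run} is nondecreasing in $(t_k,s_k)$ and
nonincreasing in $G$. This gives the first claim.

Put $r=\rho/(1-\rho)=0.7548\ldots$. The equation for $\rho$ is equivalent to $r=1-r/(1+r)^2$. Hence
$(\rho^k,r\rho^k)$ is a run with gap $0$. It starts above $(1,1/(2+G))$, so $\tau_k(G)\le\rho^k$.
For the lower bound, put $\bar t_k=t_k+G/2$ and $\bar s_k=s_k+G/2$ in the standard run from $t_0=1$. Then
\[
\bar t_{k+1}=\frac{\bar t_k\bar s_k+G^2/4}{\bar t_k+\bar s_k}\le\frac{\bar t_k+\bar s_k}2,\qquad
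\bar s_{k+1}=\frac{\bar t_{k+1}(\bar t_k+\bar s_k-\bar t_{k+1})+G^2/4}{\bar t_k+\bar s_k}.
\]
By the same monotonicity, $(\bar t_k,\bar s_k)$ stays above every run with gap $0$ that starts below it.
As $(\bar t_0,\bar s_0)\ge(1,\frac12)\ge\frac12(1,r)$, we get $\bar t_k\ge\frac12\rho^k$.

(ii) The ratio $r_k=s_k/t_k$ satisfies $r_{k+1}=1-r_k/(1+r_k)^2$. This map sends $(0,\infty)$ into $[3/4,1]$,
where its derivative has modulus less than $1/20$. So $r_k=r+\Oh(20^{-k})$. Therefore
$t_{k+1}/t_k=r_k/(1+r_k)=\rho\,(1+\Oh(20^{-k}))$, and (ii) follows.

(iii) All constants in this part are absolute. If $\varepsilon\ge1$, then $N=F=0$. If $G\le\varepsilon<1$,
then (i) gives $\tau_k(G)\le\varepsilon$ when $\rho^k\le\varepsilon$, and $\tau_k(G)>\varepsilon$ when
$\rho^k>3\varepsilon$. The second term of $F$ is bounded in this case, so the claim holds.

Now let $\varepsilon<\min\{1,G\}$ and put $j=N(G,G)$. By the previous cases,
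$j=\log^+_{1/\rho}(1/G)+\Oh(1)$. In the standard run from $t_0=1$, set $\xi_k=1+G/t_k$ and $\eta_k=1+G/s_k$.
A direct calculation from \eqref{eq:run} gives
\[
\eta_0=\xi_0^2,\qquad \xi_{k+1}=\xi_k\eta_k,\qquad
\eta_{k+1}=\xi_{k+1}\Big(1+\frac G{t_k+s_k-t_{k+1}}\Big).
\]
Since $t_k\le t_k+s_k-t_{k+1}\le2t_k$, the last factor lies between $\max\{1,\xi_k/2\}$ and $\xi_k$.
Hence $L_k=\ln\xi_k$ satisfies
\begin{equation}\label{eq:L}
2L_k\le L_{k+1}\le3L_k,\qquad 2L_{k+1}+L_k-\ln2\le L_{k+2}\le2L_{k+1}+L_k .
\end{equation}
If $G\ge1$, then $j=0$ and $L_j=\ln(1+G)$. Otherwise $L_{j-1}<\ln2\le L_j<3\ln2$. In both cases
$L_j\ge\ln2$ and $L_j\asymp\ln(2+G)$.

The shifted sequence $L'_k=L_k-\frac12\ln2$ satisfies $L'_{k+2}\ge2L'_{k+1}+L'_k$, with
$L'_j\ge\frac12L_j$ and $L'_{j+1}\ge\frac32L_j\ge\frac\nu2L_j$. Also $L_{j+1}\le3L_j\le\frac54\nu L_j$.
Because $\nu^2=2\nu+1$, induction gives
\[
\tfrac12\nu^iL_j\le L_{j+i}\le\tfrac54\nu^iL_j,\qquad i\ge0 .
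\]
Finally, $N\ge j$, and $t_k\le\varepsilon$ is equivalent to $L_k\ge\ln(1+G/\varepsilon)$. Since
$\ln(1+G/\varepsilon)\asymp\ln(2+G/\varepsilon)$, the difference $N-j$ equals the second term of $F$ up to
$\Oh(1)$. Since $\varepsilon<G$, the number $j$ equals the first term up to $\Oh(1)$.
\end{proof}

\section{Convergence analysis}\label{sec:analysis}

We first compare the vector iteration with scalar runs. We then make the comparison uniform in $n$, $\alpha$ and
$c$, and finally examine the singular case more closely.

\subsection{The monotone convergence with two-sided bounds}

The following lemma is the main tool. It needs no smallness condition.

\begin{lemma}\label{lem:compare}
Let $\vx_0$ be admissible, let $\vw\ge\vo$, and let $(t_k,s_k)_{k\ge j}$ be a run with gap $G$, where $j\ge0$.
\begin{enumerate}
\item If $J\vw\ge G\B(\vw,\vw)$, $\va_j\le t_j\vw$ and $\vb_j\le s_j\vw$, then $\va_k\le t_k\vw$ and
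$\vb_k\le s_k\vw$ for all $k\ge j$.
\item If $J\vw\le G\B(\vw,\vw)$, $\va_j\ge t_j\vw$ and $\vb_j\ge s_j\vw$, then $\va_k\ge t_k\vw$ and
$\vb_k\ge s_k\vw$ for all $k\ge j$.
\end{enumerate}
For a standard run, the hypothesis on $\vb_0$ may be omitted in both parts.
\end{lemma}

\begin{proof}
Assume the bounds at index $k$. Write $t,s,t',s'$ for $t_k,s_k,t_{k+1},s_{k+1}$, and put
\[
\vr=J\vw-G\B(\vw,\vw),\quad \vp_1=t\vw-\va_k,\quad \vp_2=s\vw-\vb_k,\quad \vp_3=t'\vw-\va_{k+1}.
\]
Insert these into \eqref{eq:E1} and \eqref{eq:E2}. The multiples of $\B(\vw,\vw)$ cancel by \eqref{eq:run},
leaving
\begin{align}
J_k\vp_3&=t'\vr+(s-t')\B(\vp_1,\vw)+(t-t')\B(\vp_2,\vw)-\B(\vp_1,\vp_2),\label{eq:C1}\\
J_k(s'\vw-\vb_{k+1})&=s'\vr+(t'-s')\B(\vp_1+\vp_2,\vw)+\B(\vp_3,\va_k+\vb_k-2\va_{k+1}-\vp_3).\label{eq:C2}
\end{align}
By Lemma~\ref{lem:monotone}, $J_k^{-1}\ge0$ and $\va_k+\vb_k\ge2\va_{k+1}\ge\vo$.

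In case (ii), we have $\vr,\vp_1,\vp_2\le\vo$. Every term on the right of \eqref{eq:C1} is then nonpositive,
so $\vp_3\le\vo$. Consequently every term on the right of \eqref{eq:C2} is nonpositive, so
$\vb_{k+1}\ge s'\vw$.

In case (i), we have $\vr\ge\vo$, $\vo\le\vp_1\le t\vw$ and $\vo\le\vp_2\le s\vw$. Hence \eqref{eq:C1} gives
\[
J_k\vp_3\ge\Big[\Big(1-\frac{t'}s\Big)+\Big(1-\frac{t'}t\Big)-1\Big]\B(\vp_1,\vp_2)
=\frac G{t+s+G}\,\B(\vp_1,\vp_2)\ge\vo .
\]
So $\vo\le\vp_3\le t'\vw$. Put $\theta=t'/(t+s)\le1/2$. Then $t'-s'=t'(t'+G)/(t+s+G)\ge\theta t'$,
and \eqref{eq:C2} yields
\begin{align*}
J_k(s'\vw-\vb_{k+1})&\ge\B\big(\vp_3,\ \theta(\vp_1+\vp_2)+\va_k+\vb_k-2\va_{k+1}-\vp_3\big)\\
&=\B\big(\vp_3,\ (1-\theta)(\va_k+\vb_k)-\va_{k+1}\big)\ge\vo .
\end{align*}
This completes the induction.

For the last assertion, take $k=-1$, $t=s=t'=t_0$ and $s'=s_0$, so that
$\vp_1=\vp_2=\vp_3=t_0\vw-\va_0$. Identity \eqref{eq:C2} uses only \eqref{eq:E2} and the second formula in
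\eqref{eq:run}, and both hold here. The arguments based on \eqref{eq:C2} therefore apply, with $\theta=1/2$.
\end{proof}

\begin{theorem}\label{th:enclosure}
Let $\alpha\in[0,1)$ and $c\in(0,1]$, and let $\vx_0$ be admissible. Let $\vd>\vo$ and
$g\in[2\sigma,4\sigma]$ be given by \eqref{eq:dg}. Denote by $m$ and $M$ the smallest and largest of the ratios
$(\vx^*-\vx_0)_i/d_i$.
\begin{enumerate}
\item The iteration \eqref{eq:method} is well defined and increases to $\vx^*$, and for all $k\ge0$
\begin{equation}\label{eq:enclosure}
m\,\tau_k(g/m)\,\vd\ \le\ \vx^*-\vx_k\ \le\ M\,\tau_k(g/M)\,\vd\ \le\ M\rho^k\vd .
\end{equation}
The first two inequalities are equalities for the admissible guesses $\vx_0=\vx^*-t\vd$ with
$0<t\le\min\{\delta_1-\lambda,\gamma_1-\mu\}$.
\item If $(\alpha,c)\ne(0,1)$, then $\|\vx^*-\vx_{k+1}\|\asymp\|\vx^*-\vx_k\|^{1+\sqrt2}$, with constants that
depend on the problem and on $\vx_0$ but not on $k$.
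\end{enumerate}
\end{theorem}

\begin{proof}
(i) Since $J\vd=g\B(\vd,\vd)$, both parts of Lemma~\ref{lem:compare} apply with $\vw=\vd$ and $G=g$.
The standard runs from $M$ and from $m$ give \eqref{eq:enclosure}, the last inequality being
Lemma~\ref{lem:scalar}(i). Together with Lemma~\ref{lem:monotone}, this proves monotone convergence.
The guesses $\vx^*-t\vd$ are admissible by \eqref{eq:line}, and they have $m=M=t$.

(ii) Here $g>0$, so $J\vd>\vo$ and $J$ is a nonsingular $M$-matrix. The matrix $2\B(\vz_0,\cdot)$ is irreducible
because $\vz_0>\vo$. The Neumann series then shows that $0<J_0^{-1}\le J_k^{-1}\le J^{-1}$ for $k\ge0$.
Thus each entry of $J_k^{-1}\vp$ is $\asymp\|\vp\|$ for $\vp>\vo$. By \eqref{eq:E1} and \eqref{eq:E2}, for
$k\ge1$ all entries of $\va_k$ are $\asymp\|\va_k\|$ and all entries of $\vb_k$ are $\asymp\|\vb_k\|$.
Since $\va_k\le\va_k+\vb_k-\va_{k+1}\le2\va_k$, the same equations give
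\[
\|\va_{k+1}\|\asymp\|\va_k\|\,\|\vb_k\|,\qquad \|\vb_{k+1}\|\asymp\|\va_k\|\,\|\va_{k+1}\| .
\]
Hence $\|\va_{k+2}\|\asymp\|\va_{k+1}\|^2\|\va_k\|$. The numbers $\phi_k=\ln\|\va_{k+1}\|-\nu\ln\|\va_k\|$
therefore satisfy $\phi_{k+1}=(1-\sqrt2)\phi_k+\Oh(1)$. As $|1-\sqrt2|<1$, they are bounded.
\end{proof}

\begin{remark}
The hypothesis of Theorem~\ref{th:enclosure} is that of \cite[Theorem 4.1]{LiangL2025}. In particular, the
condition $c(1+\alpha)\le1/3$ in \cite[Corollary 4.1]{LiangL2025} is not needed for Q-quadratic convergence.
\end{remark}

\subsection{The iteration count for all dimensions and parameters}

For $\vx_0=\vo$, the constant $M$ in \eqref{eq:enclosure} is at least $\gamma_n-\mu$, which grows as the rule
is refined. We avoid this loss by changing the comparison vector and restarting the comparison after one step.

\begin{theorem}\label{th:uniform}
Let $n\ge1$, $\alpha\in[0,1)$ and $c\in(0,1]$, and let the quadrature rule be a simple or composite
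Gauss--Legendre rule. Put $K(\varepsilon)=\min\{k:\|\vx^*-\vx_k\|\le\varepsilon\}$.
\begin{enumerate}
\item For every admissible $\vx_0$ and all $k\ge2$,
\[
\|\vx^*-\vx_k\|\le56\,\tau_{k-2}(\sigma/7)\le56\,\rho^{k-2}.
\]
\item For $\vx_0=\vo$ and all $k\ge0$,
\[
\|\vx^*-\vx_k\|\ge\tfrac19\,\tau_k(816\,\sigma).
\]
\item There is an absolute constant $C_0$ such that $K(\varepsilon)\le F(\varepsilon,\sigma)+C_0$ for every
admissible $\vx_0$ and every $\varepsilon>0$. For $\vx_0=\vo$,
\[
|K(\varepsilon)-F(\varepsilon,\sigma)|\le C_0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $\vw=\vw(\lambda_0/2,\mu_0/2)$. Lemmas~\ref{lem:structure}(i) and \ref{lem:bounds} give
$J\vw\ge\sigma\B(\vw,\vw)$. By \eqref{eq:l0} and the bound on $\vx^*$,
\begin{equation}\label{eq:wbounds}
\frac{u_i^*}{\delta_i}\le w_i^u\le\frac{2u_i^*}{\delta_i}\le8,\qquad
\frac{v_j^*}{\gamma_j}\le w_j^v\le\frac{2v_j^*}{\gamma_j}\le8 .
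\end{equation}
We claim that $\va_1\le7\vw$. Since $J_{-1}^{-1}\ge I$, we have $\vy_0\ge\vx_0-\vf(\vx_0)\ge\ve$.
Since $J_0^{-1}\ge I$, \eqref{eq:E4} gives
\[
\vx_1\ge\vy_0-\vf(\vy_0)=\ve+\B(\vy_0,\vy_0)\ge\ve+\B(\ve,\ve).
\]
Using $u_i^*-1=u_i^*(P\vv^*)_i$ twice, we find for $i\le n$ that
\[
(\va_1)_i\le u_i^*-1-(P\ve)_i=u_i^*\big[(P(\vv^*-\ve))_i+(P\vv^*)_i(P\ve)_i\big].
\]
Now $\delta_ip_{ij}\le q_j$ and $\delta_ip_{ij}p_{il}\le q_jq_l/(\gamma_j+\gamma_l)$. Also
$\vv^*-\ve=\vv^*\circ(\widetilde P\vu^*)$. Therefore
\[
\frac{\delta_i(\va_1)_i}{u_i^*}\le\sum_{j,l}\frac{q_jq_lv_j^*u_l^*}{\gamma_j+\delta_l}
+\sum_{j,l}\frac{q_jq_lv_j^*}{\gamma_j+\gamma_l}
\le\Big(\frac{16}{(1+\alpha)^2}+\frac4{1+\alpha}\Big)\sum_{j,l}\frac{q_jq_l}{\delta_j+\delta_l},
\]
where we used $\gamma_j\ge\delta_j$ and Lemma~\ref{lem:bounds}. Exchanging $(\vu^*,\delta)$ and
$(\vv^*,\gamma)$ in the first inequality leads to the same final bound for $\gamma_i(\va_1)_{n+i}/v_i^*$.
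By \eqref{eq:quad},
\[
\sum_{j,l}\frac{q_jq_l}{\delta_j+\delta_l}=\frac{\beta_+}4\sum_{j,l}\frac{c_jc_l}{\omega_j+\omega_l}
\le\frac{(1+\alpha)\ln2}2 .
\]
So both quantities are at most $10\ln2<7$, and the claim follows from \eqref{eq:wbounds}.

We now have $\vb_1\le\va_1\le7\vw$. Lemma~\ref{lem:compare}(i), applied to the run with gap $\sigma$ and
$(t_1,s_1)=(7,7)$, gives
\[
\vb_2\le\va_2\le\frac{49}{14+\sigma}\vw\le7\vw .
\]
The pair $(7,49/(14+\sigma))$ is the first pair of the standard run from $7$. A second application of the
lemma, with this run started at index $2$, yields $\va_k\le7\tau_{k-2}(\sigma/7)\vw$ for $k\ge2$.
Since $\|\vw\|\le8$, this proves (i).

(ii) Here $\va_0=\vx^*$. Note that $1/\kappa\le1+\sigma$, because $1-\kappa\le\sqrt{1-\kappa}$.

Suppose first that $\sigma\le1/16$. Then $0\le\lambda,\mu\le4\sigma\le1/4$, while $\delta_i,\gamma_i\ge1/2$.
So $\va_0\ge\frac14\vd$. Also $J\vd\le4\sigma\B(\vd,\vd)$, and Lemma~\ref{lem:compare}(ii) gives
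$\va_k\ge\frac14\tau_k(16\sigma)\vd$. Since $d_1\ge\beta_+\omega_1\ge\kappa/2\ge8/17$, we obtain
$\|\va_k\|\ge\frac2{17}\tau_k(16\sigma)\ge\frac19\tau_k(816\sigma)$.

Suppose next that $\sigma>1/16$. Let $\mathcal S=\{i:\omega_i\ge1/4\}$. The first two relations in
\eqref{eq:quad} imply $\sum_{i\in\mathcal S}c_i\ge1/3$. Let both halves of $\vw$ be the indicator vector of
$\mathcal S$. We have
\[
p_{ij}=\frac{c_j}2\cdot\frac{c\kappa\,\omega_i}{\beta_+\omega_i+\beta_-\omega_j}\ge\frac{\kappa c_j\omega_i}4,
\]
and the same lower bound holds for $\widetilde p_{ij}$. Hence $\B(\vw,\vw)\ge\frac\kappa{48}\vw$, and so
\[
J\vw\le\vw\le\frac{48}\kappa\B(\vw,\vw)\le816\,\sigma\,\B(\vw,\vw).
\]
As $\va_0\ge\ve\ge\vw$, Lemma~\ref{lem:compare}(ii) gives $\|\va_k\|\ge\tau_k(816\sigma)$.

(iii) Part (i) gives $K(\varepsilon)\le2+N(\varepsilon/56,\sigma/7)$. For $\vx_0=\vo$, part (ii) gives
$K(\varepsilon)\ge N(9\varepsilon,816\sigma)$. Multiplying $\varepsilon$ and $G$ by fixed positive constants
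changes each of $\varepsilon+G$, $\ln(2+G/\varepsilon)$ and $\ln(2+G)$ by a bounded factor. It therefore changes
$F(\varepsilon,G)$ by a bounded amount. The result follows from Lemma~\ref{lem:scalar}(iii).
\end{proof}

\begin{remark}
The two terms of $F$ describe two phases of the iteration from $\vx_0=\vo$. The error first decreases like
$\rho^k$, until it is of size $\sigma$. After that it decreases with order $1+\sqrt2$. Up to a bounded number of
steps, the count depends on $(\alpha,c)$ only through $c(1-\alpha^2)$ and does not depend on $n$. This explains
the independence of the problem size observed in \cite[Section 5]{LiangL2025}. We have not tried to optimize the
numerical constants in (i) and (ii).
\end{remark}

\subsection{The convergence rates at singular roots}

Let $(\alpha,c)=(0,1)$. Then $\lambda=\mu=0$ and $J\vd=\vo$. Put
\[
\vl=\vl_0=\tfrac12(c_1,\dots,c_n,c_1,\dots,c_n)^\top .
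\]
From $\Phi(0)=\Psi(0)=0$ we get $\vl^\top\vx^*=2$. Differentiating \eqref{eq:factor} with respect to $\vx$ at
$\vx^*$, with $\zeta=0$, gives $\vl^\top J=\vo^\top$. The matrix $I-J$ is nonnegative and irreducible, and it
fixes $\vd>\vo$. By the Perron--Frobenius theorem, $\mathcal N=\ker J$ is spanned by $\vd$. Hence
$\mathcal R=\operatorname{range}J=\ker\vl^\top$. Since $\vl^\top\vd>0$, we have
$\R^{2n}=\mathcal N\oplus\mathcal R$, and $J$ is injective on $\mathcal R$. The corresponding projections are
\[
P_{\mathcal N}=\frac{\vd\vl^\top}{\vl^\top\vd},\qquad \PR=I-P_{\mathcal N}.
\]

\begin{theorem}\label{th:singular}
Let $(\alpha,c)=(0,1)$ and let $\vx_0$ be admissible. There are constants $\theta,C_1>0$, depending on the
quadrature rule and on $\vx_0$, for which the following statements hold.
\begin{enumerate}
\item $\|\PR(\vx^*-\vx_k)\|\le C_1^k\rho^{k^2/2}$ for all $k\ge1$.
\item $\rho^{-k}(\vx^*-\vx_k)\to\theta\vd$. In particular, $\|\vx^*-\vx_{k+1}\|/\|\vx^*-\vx_k\|\to\rho$.
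\item The extrapolated vectors
\[
\widehat\vx_k=\vx_k+\frac{2-\vl^\top\vx_k}{\vl^\top(\vx_k-\vx_{k-1})}\,(\vx_k-\vx_{k-1})
\]
satisfy $\|\vx^*-\widehat\vx_k\|\le C_1^k\rho^{k^2/2}$ for all $k\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{th:enclosure} and Lemmas~\ref{lem:monotone} and \ref{lem:scalar}(i),
\begin{equation}\label{eq:sandwich}
\tfrac m2\rho^{k+1}\vd\le\va_{k+1}\le\vb_k\le\va_k\le M\rho^k\vd .
\end{equation}

(i) Put $H_k=\|\PR\va_k\|+\|\PR\vb_k\|$. Equations \eqref{eq:E1} and \eqref{eq:E2} express $J\va_{k+1}$ and
$J\vb_{k+1}$ as sums of a fixed number of terms $\pm\B(\vp,\vp')$, with
$\vp,\vp'\in\{\va_k,\vb_k,\va_{k+1},\vb_{k+1}\}$. These four vectors are $\Oh(\rho^k)$. Splitting each of them
along $\mathcal N\oplus\mathcal R$ gives
\[
J\PR\va_{k+1}=J\va_{k+1}=\chi_k\B(\vd,\vd)+\Oh\big(\rho^k(H_k+H_{k+1})\big)
\]
for some scalar $\chi_k$. Multiply on the left by $\vl^\top$. Since $\vl^\top J=\vo^\top$ and
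$\vl^\top\B(\vd,\vd)>0$, we get $\chi_k=\Oh(\rho^k(H_k+H_{k+1}))$. The same reasoning applies to $\vb_{k+1}$.
As $J$ is injective on $\mathcal R$, there is a constant $C_2$ with
\[
H_{k+1}\le C_2\rho^k(H_k+H_{k+1}).
\]
For all large $k$ this implies $H_{k+1}\le2C_2\rho^kH_k$. Multiplying these inequalities gives
$H_k\le C_1^k\rho^{k^2/2}$ for a suitable $C_1$.

(ii) Fix $\epsilon\in(0,1)$. Write $P_{\mathcal N}\va_j=t_j\vd$ and $P_{\mathcal N}\vb_j=s_j\vd$ for one index
$j$. By \eqref{eq:sandwich}, $t_j,s_j\ge\frac m2\rho^{j+1}$, while $H_j=o(\rho^j)$. So for $j$ large enough,
\[
(1-\epsilon)t_j\vd\le\va_j\le(1+\epsilon)t_j\vd,\qquad (1-\epsilon)s_j\vd\le\vb_j\le(1+\epsilon)s_j\vd .
\]
Continue $(t_j,s_j)$ as a run with gap $0$. Positive multiples of such a run are again runs, so
Lemma~\ref{lem:compare} gives $(1-\epsilon)t_k\vd\le\va_k\le(1+\epsilon)t_k\vd$ for all $k\ge j$.
By Lemma~\ref{lem:scalar}(ii), $\rho^{-k}t_k$ has a positive limit. Hence
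\[
\limsup_{k\to\infty}\ \max_i\frac{(\va_k)_i}{\rho^kd_i}
\le\frac{1+\epsilon}{1-\epsilon}\ \liminf_{k\to\infty}\ \min_i\frac{(\va_k)_i}{\rho^kd_i}.
\]
Both sides are finite and positive by \eqref{eq:sandwich}. Letting $\epsilon\to0$ proves (ii).

(iii) The coefficient in the definition of $\widehat\vx_k$ is
$\vartheta_k=\vl^\top\va_k/\vl^\top(\va_{k-1}-\va_k)$. It tends to $\rho/(1-\rho)$ by (ii), so it is bounded.
The vector $\vx^*-\widehat\vx_k=(1+\vartheta_k)\va_k-\vartheta_k\va_{k-1}$ is annihilated by $\vl^\top$.
It therefore equals $(1+\vartheta_k)\PR\va_k-\vartheta_k\PR\va_{k-1}$. Now apply (i) and enlarge $C_1$.
\end{proof}

\begin{remark}
Theorem~\ref{th:singular}(ii) replaces the local factor of \cite[Theorem 4.3]{LiangL2025}, which exceeds $1/2$,
by the exact asymptotic factor $\rho$ for every admissible guess. It also shows that the iterates themselves do
not converge superlinearly in the singular case, contrary to the suggestion in \cite[Section 5]{LiangL2025}.
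Furthermore, $\|\PR\va_k\|/\|P_{\mathcal N}\va_k\|\to0$. So for each $\omega>0$ only finitely many $k$ satisfy
$\|P_{\mathcal N}\va_k\|<\omega\|\PR\va_k\|$, and the hypothesis of \cite[Theorem 4.2]{LiangL2025} never holds
for an admissible guess. Part (i) is an unconditional statement of fast convergence in the range component.
\end{remark}

\begin{remark}
The factor of Newton's method at a simple singular root is $1/2$ \cite{Reddien1978,GuoL2000}. Since
$\ln2/\ln(1/\rho)\approx0.82$, the method \eqref{eq:method} asymptotically saves about $18\%$ of the Jacobian
factorizations. Lengthening a step to cancel the null space error is a familiar device for Newton-type methods
\cite{Kelley1986,GuoL2000}. In part (iii) the length is computable because $\vl^\top\vx^*=2$ is known. For a
fixed rule, it reaches an error $\varepsilon$ in $\Oh(\sqrt{\ln(1/\varepsilon)})$ iterations, at an extra cost of
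$\Oh(n)$ operations.
\end{remark}

\section{Numerical illustration}\label{sec:numerics}

We report no new runs. Table~\ref{tab:counts} compares formula \eqref{eq:F} with the iteration counts in
\cite[Table 5.4]{LiangL2025}. Those counts were obtained with $\vx_0=\vo$, a composite four-point rule with
$n=8192$, and the tolerance $\varepsilon=n\cdot2^{-52}=2^{-39}$. The stopping test there measures the relative
step rather than the error, so the comparison is only indicative. No constant has been fitted. In all eight
cases the formula differs from the reported count by less than $1.1$.

\begin{table}[ht]
\centering
\caption{Formula \eqref{eq:F} and the iteration counts reported in \cite{LiangL2025}}\label{tab:counts}
\begin{tabular}{cccc}
\toprule
$(\alpha,c)$ & $\sigma$ & $F(2^{-39},\sigma)$ & Reported count\\
\midrule
$(0.9,\,0.1)$ & $52.1$ & $2.3$ & $3$\\
$(0.7,\,0.3)$ & $6.02$ & $3.0$ & $4$\\
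$(0.3,\,0.7)$ & $0.946$ & $3.7$ & $4$\\
$(0.1,\,0.9)$ & $0.371$ & $5.0$ & $5$\\
$(10^{-3},\,1-10^{-3})$ & $3.17\times10^{-2}$ & $8.1$ & $8$\\
$(10^{-5},\,1-10^{-5})$ & $3.16\times10^{-3}$ & $10.7$ & $10$\\
$(10^{-7},\,1-10^{-7})$ & $3.16\times10^{-4}$ & $13.3$ & $13$\\
$(10^{-8},\,1-10^{-8})$ & $1.00\times10^{-4}$ & $14.6$ & $14$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conclusions}

From an admissible guess, the error of the two-step modified Newton method for \eqref{eq:f} is enclosed by two
runs of the same method on a scalar quadratic equation. For Gauss--Legendre discretizations and the zero guess,
this comparison determines the iteration count up to an absolute additive constant, over the whole parameter
range and in every dimension. For each fixed problem, the method has exact order $1+\sqrt2$ in the nonsingular
case and exact linear factor $\rho=0.43015\ldots$ in the singular case. Rounding errors and initial guesses that
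are not admissible lie outside this analysis.

\begin{thebibliography}{99}

\bibitem{BaiGL2008} Z.-Z. Bai, Y.-H. Gao and L.-Z. Lu, Fast iterative schemes for nonsymmetric algebraic Riccati
equations arising from transport theory, SIAM J. Sci. Comput. 30 (2008), 804--818.

\bibitem{BiniIP2008} D.~A. Bini, B. Iannazzo and F. Poloni, A fast Newton's method for a nonsymmetric algebraic
Riccati equation, SIAM J. Matrix Anal. Appl. 30 (2008), 276--290.

\bibitem{Chandrasekhar1960} S. Chandrasekhar, Radiative Transfer, Dover, New York, 1960.

\bibitem{EsparzaKL2010} J. Esparza, S. Kiefer and M. Luttenberger, Computing the least fixed point of positive
polynomial systems, SIAM J. Comput. 39 (2010), 2282--2335.

\bibitem{GuoIM2007} C.-H. Guo, B. Iannazzo and B. Meini, On the doubling algorithm for a (shifted) nonsymmetric
algebraic Riccati equation, SIAM J. Matrix Anal. Appl. 29 (2007), 1083--1100.

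\bibitem{GuoL2000} C.-H. Guo and A.~J. Laub, On the iterative solution of a class of nonsymmetric algebraic
Riccati equations, SIAM J. Matrix Anal. Appl. 22 (2000), 376--391.

\bibitem{HuangKH2010} Z. Huang, X. Kong and W. Hu, The King--Werner method for solving nonsymmetric algebraic
Riccati equation, Appl. Math. Comput. 216 (2010), 1790--1804.

\bibitem{Juang1995} J. Juang, Existence of algebraic matrix Riccati equations arising in transport theory,
Linear Algebra Appl. 230 (1995), 89--100.

\bibitem{JuangL1998} J. Juang and W.-W. Lin, Nonsymmetric algebraic Riccati equations and Hamiltonian-like
matrices, SIAM J. Matrix Anal. Appl. 20 (1998), 228--243.

\bibitem{Kelley1986} C.~T. Kelley, A Shamanski\u{\i}-like acceleration scheme for nonlinear equations at singular
roots, Math. Comp. 47 (1986), 609--623.

\bibitem{King1972} R.~F. King, Tangent methods for nonlinear equations, Numer. Math. 18 (1972), 298--304.

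\bibitem{LiangL2025} J. Liang and Y. Ling, On the convergence of two-step modified Newton method for nonsymmetric
algebraic Riccati equations from transport theory, arXiv:2501.11922, 2025.

\bibitem{Lu2005a} L.-Z. Lu, Solution form and simple iteration of a nonsymmetric algebraic Riccati equation
arising in transport theory, SIAM J. Matrix Anal. Appl. 26 (2005), 679--685.

\bibitem{Lu2005b} L.-Z. Lu, Newton iterations for a non-symmetric algebraic Riccati equation, Numer. Linear
Algebra Appl. 12 (2005), 191--200.

\bibitem{McDougallW2014} T.~J. McDougall and S.~J. Wotherspoon, A simple modification of Newton's method to
achieve convergence of order $1+\sqrt2$, Appl. Math. Lett. 29 (2014), 20--25.

\bibitem{MehrmannX2008} V. Mehrmann and H. Xu, Explicit solutions for a Riccati equation from transport theory,
SIAM J. Matrix Anal. Appl. 30 (2008), 1339--1357.

\bibitem{Poloni2013} F. Poloni, Quadratic vector equations, Linear Algebra Appl. 438 (2013), 1627--1644.

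\bibitem{Potra2017} F.~A. Potra, A superquadratic variant of Newton's method, SIAM J. Numer. Anal. 55 (2017),
2863--2884.

\bibitem{Reddien1978} G.~W. Reddien, On Newton's method for singular problems, SIAM J. Numer. Anal. 15 (1978),
993--996.

\bibitem{Werner1979} W. Werner, \"Uber ein Verfahren der Ordnung $1+\sqrt2$ zur Nullstellenbestimmung,
Numer. Math. 32 (1979), 333--342.

\end{thebibliography}

\end{document}
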